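\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cone}{\mathfrak{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{Conditional Counterfactual Mean Embeddings:\\
A Short Proof of the Doubly Robust Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
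The conditional distribution of a counterfactual outcome can be represented by a
Hilbert-space-valued regression function. Anancharoenkij and Ponnoprat proved doubly
robust learning rates for a two-stage estimator of this function and for its Ridge
Regression, Deep Feature and Neural-Kernel instances. We give a short, self-contained
proof of all these rates. The main observation is that a Gaussian linear functional
preserves inner products on average and turns a Hilbert-space-valued network into a
scalar one. A single counting argument therefore handles both neural estimators, without
chaining or localization. All the required Sobolev estimates follow from Plancherel's
theorem and one inequality on local polynomial approximation. The argument also removes
an assumption on the kernel and gives faster rates under a different tuning.
\end{abstract}

\section{Introduction}

A treatment may change the shape of an outcome distribution in ways that its mean does
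not reveal, and it may do so differently in different subpopulations. The
\emph{conditional counterfactual mean embedding} (CCME) records this information as a
function with values in a reproducing kernel Hilbert space (RKHS). Anancharoenkij and
Ponnoprat~\cite{AP} estimate it by regressing a debiased pseudo-outcome on the
covariates. Their main result bounds the risk by a nonparametric regression rate plus
the \emph{smaller} of two nuisance risks. It is stated for a generic second stage
in~\cite[Theorem~1]{AP}, and with explicit rates for three estimators
in~\cite[Theorems~2--4]{AP}.

Nearly all the work lies in the explicit rates. The proofs in~\cite{AP} use eleven
lemmas, analyze the two neural estimators by different methods, and import several
substantial results. These are the spectral and interpolation estimates of~\cite{FS}, the
VC-dimension bound of~\cite{BHLM}, Haussler's packing theorem~\cite{Hau}, a localized
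oracle inequality and a local maximal inequality~\cite{VW}, the network approximation
theorem of~\cite{Yang}, and two sampling inequalities~\cite{ALT,RZ}.

\textbf{Contribution.} We prove all four theorems from four lemmas, using none of these
results. The classical facts that we do use are stated in Appendix~\ref{app:back}. There
are three simplifications.
\begin{enumerate}
\item \textbf{One Oracle Inequality for Both Neural Estimators:} Gaussian averaging
eliminates the output space. What remains is a maximum over finitely many rounded scalar
networks (Lemma~\ref{lem:oracle}).
\item \textbf{One Sobolev Estimate:} Lemma~\ref{lem:osc} controls point evaluation for
ridge regression, the projection error for Sobolev kernels, and piecewise polynomial
approximation. Ridge regression then needs only its normal equations and McDiarmid's
inequality.
\item \textbf{An Explicit Network:} The approximating network is a lookup table with two
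levels, shared by all output coordinates (Lemma~\ref{lem:net}).
\end{enumerate}
The origins of the individual ideas are given in Appendix~\ref{app:related}.

\section{Background and Notations}

\subsection{Problem Setup}
An observation $Z=(X,A,Y)\sim P$ consists of covariates $X$, a treatment $A\in\{0,1\}$,
and an outcome $Y=AY^1+(1-A)Y^0\in\cY\subset\R^{d_y}$. The conditioning variable
$V\in\cV\subset\R^d$ is a known function of $X$. The data are two independent i.i.d.\
samples $\mathcal D_0$ and $\mathcal D_1$, each of size $n$. We write $P$ and $P_n$ also
for integration over $Z$ under its law and under the empirical law of $\mathcal D_1$.

\subsection{The Target Estimand}
Let $\cH$ be the RKHS of a kernel $k_\cY$ on $\cY$, with norm $\norm\cdot$ and feature
map $\phi(y)=k_\cY(\cdot,y)$. The CCME and the norm in which we estimate it are
\[
\mu(v)=\E[\phi(Y^1)\mid V=v],\qquad \norm f_P^2=P\norm{f(V)}^2 .
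\]
Constants in $\lesssim$ and $\asymp$ do not depend on $n$, and $\lesssim_{\log n}$ allows
a power of $\log n$. We write $t_+=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm.

\section{The Meta-Estimator and Its Three Instances}

The first stage uses $\mathcal D_0$ to form estimates $\widehat\pi$ and $\widehat\mu_0$
of $\pi(x)=P(A=1\mid X=x)$ and $\mu_0(x)=\E[\phi(Y)\mid X=x,A=1]$. Define the
pseudo-outcome, its regression function, and the loss by
\[
\widehat\xi=\frac{A}{\widehat\pi(X)}\bigl(\phi(Y)-\widehat\mu_0(X)\bigr)+\widehat\mu_0(X),
\qquad \widetilde\mu(v)=\E[\widehat\xi\mid V=v,\mathcal D_0],
\qquad \ell_f=\norm{f(V)-\widehat\xi}^2 .
\]
The second stage minimizes $P_n\ell_f$, possibly with a penalty. Let
$\psi_\theta:\cV\to\R^M$ be a fully connected ReLU network with $L$ affine layers and $W$
weights and biases. The three estimators of~\cite{AP} are as follows.

\textbf{Ridge Regression.} Let $\cH_\cV$ be the RKHS of a kernel $k_\cV$ on $\cV$, and let
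$\norm\cdot_\Gamma$ be the norm of the space $\cH_\cV\otimes\cH$ of $\cH$-valued
functions. Then $\widehat\mu_{\rm RR}$ minimizes $P_n\ell_f+\lambda\norm f_\Gamma^2$.

\textbf{Deep Feature}~\cite{Xu}\textbf{.} Here
$\widehat\mu_{\rm DF}=\widehat C\psi_{\widehat\theta}$, where the pair minimizes
$P_n\ell_{C\psi_\theta}+\lambda\norm C_{\rm HS}^2$ over linear maps $C:\R^M\to\cH$ and
parameters with $\sup_\cV|\psi_\theta|\le B_\cF$.

\textbf{Neural-Kernel}~\cite{SFS}\textbf{.} Given points
$\widetilde y_1,\dots,\widetilde y_M\in\cY$, the estimator $\widehat\mu_{\rm NK}$
minimizes $P_n\ell_f$ over the functions $f=\sum_j\psi_\theta(\cdot)_j\phi(\widetilde y_j)$
with $\sup_\cV\norm f\le B_\cF$.

As in~\cite{AP}, the minimizers are taken to exist and to be measurable.

\section{Theoretical Analysis}

We abbreviate the smaller nuisance risk by
\[
\cR=\min\bigl\{\E(\widehat\pi(X)-\pi(X))^2,\ \E\norm{\widehat\mu_0(X)-\mu_0(X)}^2\bigr\}.
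\]
Each assumption below is implied by the corresponding assumptions of~\cite{AP}.

\subsection{Meta-Estimator}

\begin{assumption}\label{ass:causal}
We have $Y^1\perp A\mid X$, and $\pi,\widehat\pi$ take values in $[\varepsilon,1]$ for
some $\varepsilon>0$. The kernel $k_\cY$ is continuous, $\sup_y k_\cY(y,y)\le B_k$, and
$\sup_x\norm{\widehat\mu_0(x)}\le B_{\mu_0}$.
\end{assumption}
In particular, $\cH$ is separable and
$\norm{\widehat\xi}\le B_\xi:=(\sqrt{B_k}+B_{\mu_0})/\varepsilon$.

\begin{theorem}[{Meta-Estimator; \cite[Theorem~1]{AP}}]\label{thm:meta}
Under Assumption~\ref{ass:causal}, $\E\norm{\widetilde\mu-\mu}_P^2\lesssim\cR$. Hence
every second-stage estimator satisfies
\[
\E\norm{\widehat\mu-\mu}_P^2\lesssim\E\norm{\widehat\mu-\widetilde\mu}_P^2+\cR .
\]
\end{theorem}

\subsection{Three Practical Estimators}

\begin{assumption}\label{ass:domain}
The sets $\cV$ and $\cY$ are bounded and have Lipschitz boundaries. Each of their points
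is the vertex of a convex cone of fixed aperture and fixed radius $\delta$ that lies in
the set. The density $p_V$ of $V$ is positive and bounded on $\cV$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Given $V=v$, the outcome $Y^1$ has a density $\fp(\cdot|v)$, and
$\int_\cY\norm{\fp(y|\cdot)}_{W^{r,2}(\cV)}^2\,dy<\infty$ for an integer $r>d/2$.
\end{assumption}

\subsubsection{Ridge Regression Estimator}

\begin{theorem}[{\cite[Theorem~2]{AP}}]\label{thm:rr}
Suppose that Assumptions~\ref{ass:causal}--\ref{ass:smooth} hold, that $\inf_\cV p_V>0$,
and that $k_\cV(v,v')=\varphi(v-v')$ with
$\widehat\varphi(\omega)\asymp(1+|\omega|^2)^{-\tau}$ and $\tau\ge r$. If
$\lambda\asymp n^{-2\tau/(2r+d)}$, then
\[
\E\norm{\widehat\mu_{\rm RR}-\mu}_P^2\lesssim n^{-2r/(2r+d)}+\cR .
\]
\end{theorem}

\subsubsection{Deep Feature and Neural-Kernel Estimators}

Put $b=2r/d>1$. We consider two cases, each with its own projection error $\gamma$.
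\begin{itemize}
\item[(S)] $k_\cY(y,y')=\varphi(y-y')$ with
$\widehat\varphi(\omega)\lesssim(1+|\omega|^2)^{-\tau}$ and $\tau>d_y/2$. Put
$a=2\tau/d_y$ and $\gamma=M^{-a}$.
\item[(G)] $k_\cY$ is Gaussian and $M\gtrsim(\log n)^{2d_y}$. Put $\gamma=1/n$.
\end{itemize}

\begin{theorem}[Neural Estimators]\label{thm:nn}
There is $L_0\ge3$, depending only on $r$ and $d$, with the following property. Suppose
that Assumptions~\ref{ass:causal}--\ref{ass:smooth} and either (S) or (G) hold. Fix
$L\ge L_0$, let the hidden widths be of the same order, and let $M\to\infty$,
$M^2/W\to0$ and $W\le n$.
\begin{enumerate}
\item For any fixed $B_\cF>0$ and any $\lambda\in(0,1]$,
\[
\E\norm{\widehat\mu_{\rm DF}-\mu}_P^2\lesssim
\gamma+\Bigl(\frac MW\Bigr)^b+\lambda M+\frac{W\log^2n}{\lambda n}+\cR .
\]
\item For any fixed $B_\cF>\sqrt{B_k}$ and any grid with fill distance
$h:=\sup_{y\in\cY}\min_j|y-\widetilde y_j|\lesssim M^{-1/d_y}$,
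\[
\E\norm{\widehat\mu_{\rm NK}-\mu}_P^2\lesssim
\gamma+\Bigl(\frac MW\Bigr)^b+\frac{W\log^2n}{n}+\cR .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[{\cite[Theorems~3 and~4]{AP}}]\label{cor:rates}
In the setting of Theorem~\ref{thm:nn}, choose $M$, $WL$ and $\lambda$ of the orders
below. Then the risk is $\lesssim_{\log n}\mathrm{Rate}+\cR$.
\begin{center}\upshape
\begin{tabular}{lccccc}
\toprule
 & $s$ & $M$ & $WL$ & $\lambda$ & Rate\\
\midrule
DF, (S) & $4ab+4b+a$ & $n^{b/s}$ & $n^{(a+2b)/s}$ & $n^{-b(a+1)/s}$ & $n^{-ab/s}$\\
DF, (G) & $4b+1$ & $(\log n)^{2d_y}$ & $n^{1/s}$ & $n^{-b/s}$ & $n^{-b/s}$\\
NK, (S) & $ab+a+2b$ & $n^{b/s}$ & $n^{(a+2b)/s}$ & -- & $n^{-ab/s}$\\
NK, (G) & $b+1$ & $(\log n)^{2d_y}$ & $n^{1/s}$ & -- & $n^{-b/s}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
In every row $M^2/W\to0$ and $W=o(n)$. In case (S), $\gamma$ and $\lambda M$ have order
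$n^{-ab/s}$, and $(M/W)^b\asymp n^{-b(a+b)/s}$. In case (G), these terms are
$\lesssim_{\log n}n^{-b/s}$. Finally, $W/(\lambda n)$ has orders $n^{-(3ab+b)/s}$ and
$n^{-3b/s}$ in the first two rows, and $W/n\asymp\mathrm{Rate}$ in the last two.
\end{proof}

\textbf{Discussion of the rates.} Theorem~\ref{thm:nn} also permits better tunings. In
the second row one may take $s=2b+1$. If $a>b$, one may take $WL\asymp n^{(a+b)/s}$, with
$s=2ab+a+2b$ in the first row and $s=ab+a+b$ in the third. The lower bound on
$\widehat\varphi$ in~\cite[Assumption~7]{AP} is not needed.

\begin{remark}
The depth is fixed as $n$ grows, as it is in the proofs of~\cite{AP}. The statements
there require $B_\cF^2\ge\bar B$, with $\bar B$ said to depend only on $r$ and $d$,
although the constant in their proofs also depends on $B_k$, $\fp$ and the domains. We
may take $\bar B=1$ for the Deep Feature estimator and $\bar B=2B_k$ for the Neural-Kernel
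estimator. The factor $B_k$ is unavoidable: rescaling the kernel rescales $\norm\mu_P$,
and no estimator bounded by $B_\cF<\norm\mu_P$ is consistent.
\end{remark}

\section{Conclusion}

The learning rates of~\cite{AP} follow from elementary arguments. In particular, an
infinite-dimensional output layer needs no complexity bound of its own, because the
squared loss is a Gaussian average of scalar squared losses. Like~\cite{AP}, we treat
exact empirical minimizers and give no lower bounds.

\appendix

\section{Related Work}\label{app:related}

The closest work is~\cite{AP}, which contains the only earlier proof of these theorems
that we know. We keep its division of the error into nuisance, projection, approximation
and statistical parts. We also keep its comparison of $\widehat C$ with $0$ and the duality
step in Lemma~\ref{lem:proj}, which appears in~\cite{Sch}. The identity behind
Theorem~\ref{thm:meta} is the standard doubly robust calculation~\cite{RRZ,Ken}. Doubly
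robust kernel estimators of discrepancies between conditional distributions are studied
in~\cite{MCS} under a well-specified model.

For ridge regression, concentration in Hilbert--Schmidt norm is classical~\cite{CD}, and
working in the penalized inner product is customary for smoothing splines. More general
misspecified models are treated in~\cite{FS,LMMG}. The elementary analysis of~\cite{MR}
assumes a well-specified model and has bounded constants when $\lambda\gtrsim1/n$, a
condition that fails here if $\tau>r+d/2$.

Lemma~\ref{lem:oracle} combines three known devices: offset symmetrization with its bound
for finite classes~\cite{LRS}, the counting of sign patterns one layer at a
time~\cite{BMM}, and Gaussian averaging, familiar from the Marcinkiewicz--Zygmund
extension of scalar inequalities to Hilbert spaces~\cite{MZ}. We have not seen the last
device used to remove the output layer from an offset process. Bounds free of the output
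dimension are obtained for a different, greedy, estimator in~\cite{BFM}.

Lemma~\ref{lem:osc} is an inequality of Bramble--Hilbert type~\cite{BH}.
Lemma~\ref{lem:proj} uses norming sets~\cite{JSW} as in~\cite[Chapter~3]{Wen}, with the
usual choice of a growing degree for Gaussian kernels. In Lemma~\ref{lem:net},
multiplication through digits follows~\cite{LS}, and locating a cell before evaluating its
polynomial follows~\cite{LSYZ,Yang}. Tables with two levels go back to Lupanov's circuit
synthesis and underlie memorization results such as~\cite{YSJ}.

\section{Background on Function Spaces and Classical Inequalities}\label{app:back}

All proofs are written for large $n$. The remaining values of $n$ affect only the
constants. For a separable Hilbert space $\cE$, the space $H^s(\R^d;\cE)$ has norm
$\norm u_{H^s}^2=\int(1+|\omega|^2)^s\norm{\widehat u(\omega)}^2d\omega$. For $s>d/2$,
Fourier inversion and the Cauchy--Schwarz inequality give
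$\sup\norm u\lesssim\norm u_{H^s}$. If $s$ is also an integer, they give
$\norm{u(x)-u(x')}\lesssim|x-x'|^{1/4}\norm u_{H^s}$. No constant depends on $\cE$. We
also use the following facts.
\begin{itemize}
\item \textbf{Extension}~\cite[Chapter~VI]{Stein}. There is a bounded linear extension
operator $\mathsf X:W^{r,2}(\cV)\to H^r(\R^d)$.
\item \textbf{Kernel norms}~\cite[Chapter~10]{Wen}. The squared RKHS norm of the kernel
$\varphi(x-x')$ on $\R^d$ is a constant multiple of $\int|\widehat f|^2/\widehat\varphi$.
On a subset, the RKHS consists of the restrictions, and the norm is that of the smallest
extension.
\item \textbf{Markov}~\cite[Chapter~4]{DL}. A polynomial $p$ of degree at most $m$
satisfies $\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|$.
\item \textbf{McDiarmid}~\cite[Theorem~6.2]{BLM}. If changing one of $n$ independent
variables changes $F$ by at most $c$, then $\Pr(F>\E F+t)\le e^{-2t^2/(nc^2)}$.
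\item \textbf{Warren}~\cite{War,GJ}. Any $N$ polynomials of degree at most $L$ in $W$ real
variables realize at most $(8eLN)^W$ sign patterns in $\{-,0,+\}^N$.
\end{itemize}
By Assumption~\ref{ass:smooth}, the Bochner integral
$\int_\cY\mathsf X\fp(y|\cdot)\otimes\phi(y)\,dy$ converges in $H^r(\R^d;\cH)$, and it
extends $\mu$. From now on $\mu$ denotes this continuous extension, so that
\begin{equation}\label{eq:mu}
\mu\in H^r(\R^d;\cH),\qquad \sup_\cV\norm\mu\le\sqrt{B_k}.
\end{equation}

For $u:\R^d\to\cE$, define
\[
\osc^m_\rho u(x)=\inf_p\ \sup_{|z-x|\le\rho}\norm{u(z)-p(z)},
\]
where $p$ ranges over the $\cE$-valued polynomials of degree less than $m$.

\begin{lemma}[Local Polynomial Approximation]\label{lem:osc}
If $m\ge s>d/2$, then, with constants depending only on $m,s,d$,
\[
\int_{\R^d}(\osc^m_\rho u)^2\lesssim\rho^{2s}\norm u_{H^s}^2,
\qquad \sup_x\,(\osc^m_\rho u(x))^2\lesssim\rho^{2s-d}\norm u_{H^s}^2 .
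\]
\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball. For $g\in H^s$, Sobolev embedding
and Plancherel's theorem in $x$ give
\begin{align}
\int\sup_{|z-x|\le1}\norm{g(z)}^2dx
&\lesssim\int\norm{\chi(\cdot-x)g}_{H^s}^2dx\notag\\
&\asymp\iint(1+|\omega|^2)^s|\widehat\chi(\omega-\nu)|^2\norm{\widehat g(\nu)}^2
\,d\nu\,d\omega\lesssim\norm g_{H^s}^2,\label{eq:local}
\end{align}
since $1+|\omega|^2\le2(1+|\nu|^2)(1+|\omega-\nu|^2)$. Split $u=u_0+u_1$, where
$\widehat u_0=\widehat u\,\1\{|\omega|\le1\}$. Take for $p$ the Taylor polynomial of $u_0$
at $x$, and apply \eqref{eq:local} to $u_1$ and to the $m$th derivatives of $u_0$:
\[
\int(\osc^m_1u)^2\lesssim\norm{u_1}_{H^s}^2+\sum_{|\alpha|=m}\norm{\partial^\alpha u_0}_{H^s}^2
\lesssim\int|\omega|^{2s}\norm{\widehat u(\omega)}^2d\omega .
\]
Applying this to $u(\rho\,\cdot)$ proves the first claim. For the second, square the
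inequality $\osc^m_\rho u(x)\le\osc^m_{2\rho}u(x')$ and average over $|x'-x|\le\rho$.
\end{proof}

\section{Proof of the Upper Bound for the Meta-Estimator (Theorem~\ref{thm:meta})}

Ignorability gives $\mu_0(X)=\E[\phi(Y^1)\mid X]$, so $\mu(V)=\E[\mu_0(X)\mid V]$. Also,
$\E[\widehat\xi\mid X,\mathcal D_0]$ is the value at $X$ of
$\mu_0+(1-\pi/\widehat\pi)(\widehat\mu_0-\mu_0)$. Conditioning on $(V,\mathcal D_0)$ and
using Jensen's inequality, we obtain
\[
\E\norm{\widetilde\mu-\mu}_P^2\le
\varepsilon^{-2}\,\E\bigl[(\widehat\pi(X)-\pi(X))^2\,\norm{\widehat\mu_0(X)-\mu_0(X)}^2\bigr].
\]
Both factors are bounded, so the right side is $\lesssim\cR$. The triangle inequality
gives the second claim.\hfill$\blacksquare$

\section{Proof of the Upper Bound for the Ridge Regression Estimator (Theorem~\ref{thm:rr})}

\subsection{Notations and Setup}
Condition on $\mathcal D_0$ and put $\rho=\lambda^{1/(2\tau)}\asymp n^{-1/(2r+d)}$. Give
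$\cH_\cV$ the equivalent Hilbert norm
$\norm f_\lambda^2=\norm f_P^2+\lambda\norm f_{\cH_\cV}^2$. The induced norm on
$\cH_\cV\otimes\cH$ is $\norm f_\lambda^2=\norm f_P^2+\lambda\norm f_\Gamma^2$. Let
$x_v\in\cH_\cV$ represent evaluation at $v$ in the new inner product.

\subsection{Proof of the Bound}

\paragraph{Step 1: Point Evaluation.}
Let $\cone\subset\cV$ be the cone at $v$ truncated to radius $\rho$, and let
$m=\lceil\tau\rceil$. By scaling and the equivalence of norms in finite dimension,
$p(v)^2\lesssim\rho^{-d}\int_\cone p^2$ for polynomials of degree less than $m$. Given
$f\in\cH_\cV$, take its smallest extension, write $f=p+(f-p)$, and minimize over $p$.
Lemma~\ref{lem:osc} and $\inf p_V>0$ yield
\[
f(v)^2\lesssim\rho^{-d}\int_\cone f^2+(\osc^m_\rho f(v))^2\lesssim\rho^{-d}\norm f_\lambda^2 .
\]
Thus $\sup_v\norm{x_v}_\lambda^2\le N$ for some $N\asymp\rho^{-d}$. Note that
$N/n\asymp\rho^{2r}$.

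\paragraph{Step 2: The Normal Equations.}
Let $g$ be obtained from $\mu$ by deleting the frequencies $|\omega|>1/\rho$. By
\eqref{eq:mu}, Plancherel's theorem and $\tau\ge r$,
\begin{equation}\label{eq:g}
\norm{g-\mu}_P^2+\lambda\norm g_\Gamma^2\lesssim\rho^{2r}+\lambda\rho^{2r-2\tau}=2\rho^{2r}.
\end{equation}
Put $e=\widehat\mu_{\rm RR}-g$, $\Delta=(P_n-P)[x_V\otimes x_V]$ and
$S=(P_n-P)[x_V\otimes(\widehat\xi-g(V))]$. The derivative of the ridge objective in the
direction $e$ vanishes at $\widehat\mu_{\rm RR}$, so
\begin{align*}
(1-\norm\Delta_{\rm HS})\norm e_\lambda^2
\le P_n\norm{e(V)}^2+\lambda\norm e_\Gamma^2
&=P_n\ip{\widehat\xi-g(V)}{e(V)}-\lambda\ip ge_\Gamma\\
&=\ip Se_\lambda+\ip{\widetilde\mu-g}e_P-\lambda\ip ge_\Gamma .
\end{align*}
On the event $\norm\Delta_{\rm HS}\le1/2$, the Cauchy--Schwarz inequality gives
\[
\norm e_\lambda^2\le8\bigl(\norm S_\lambda^2+\norm{\widetilde\mu-g}_P^2+\lambda\norm g_\Gamma^2\bigr).
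\]
As $S$ is a centered i.i.d.\ average,
$\E\norm S_\lambda^2\le(N/n)P\ell_g\lesssim\rho^{2r}$. By \eqref{eq:g}, this event
contributes $\lesssim\rho^{2r}+\norm{\widetilde\mu-\mu}_P^2$ to the risk.

\paragraph{Step 3: The Remainder.}
We have $\E\norm\Delta_{\rm HS}\le N/\sqrt n$, and changing one observation changes
$\norm\Delta_{\rm HS}$ by at most $2N/n$. Since $r>d/2$, the ratio
$n/N^2\asymp n^{(2r-d)/(2r+d)}$ is a positive power of $n$. McDiarmid's inequality
therefore shows that $\Pr(\norm\Delta_{\rm HS}>1/2)\le e^{-n/(32N^2)}$, which decays
faster than every power of $n$. Comparison with $f=0$ gives
$\norm{\widehat\mu_{\rm RR}}_P^2\lesssim\norm{\widehat\mu_{\rm RR}}_\Gamma^2\le B_\xi^2/\lambda$,
so this event contributes $o(\rho^{2r})$. Average over $\mathcal D_0$ and apply
Theorem~\ref{thm:meta}.\hfill$\blacksquare$

\section{A Generalization Bound for Hilbert-Space-Valued Networks}

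An \emph{$\cH$-valued network} is a map $f(v)=c_0+\sum_kz_k(v)c_k$, where the $z_k$ are
the units in the last hidden layer of some $\psi_\theta$ and the $c_k\in\cH$ are
arbitrary. Both neural estimators have this form.

\begin{lemma}[Oracle Inequality]\label{lem:oracle}
Let Assumption~\ref{ass:causal} hold, let $W\le n$, and let $B\ge B_\xi$. Suppose that
$\widehat f$ is an $\cH$-valued network with $\sup_\cV\norm{\widehat f}\le B$ and
$P_n\ell_{\widehat f}\le P_n\ell_g+\Lambda$, where the bounded function $g$ and the
numbers $B,\Lambda$ are nonrandom. Then, for a constant $c_L$ depending only on $L$,
\[
\E\norm{\widehat f-\widetilde\mu}_P^2\le
3\,\E\norm{g-\widetilde\mu}_P^2+3\Lambda+c_LB^2\,\frac{W\log^2n}n .
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal D_0$. Let $\cF$ be a countable, uniformly dense subset of the
$\cH$-valued networks bounded by $B$. Put
\[
u_f=\frac{f(V)-\widetilde\mu(V)}{2B},\qquad \zeta=\frac{\widehat\xi-\widetilde\mu(V)}{2B},
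\qquad
\Phi=\sup_{f\in\cF}\Bigl\{P\norm{u_f}^2-3P_n\ip{u_f}{u_f-2\zeta}\Bigr\}.
\]
Both $u_f$ and $\zeta$ lie in the unit ball, and
$\ell_f-\ell_{\widetilde\mu}=4B^2\ip{u_f}{u_f-2\zeta}$. Hence
\[
\norm{\widehat f-\widetilde\mu}_P^2\le4B^2\Phi+3P_n(\ell_g-\ell_{\widetilde\mu})+3\Lambda .
\]
The middle term has mean $3\norm{g-\widetilde\mu}_P^2$. It remains to show that
$\E\Phi\lesssim W\log^2n/n$.

\emph{Step 1: Symmetrization.} Since $P\ip{u_f}\zeta=0$, the expression in braces equals
\[
(P-P_n)\ip{u_f}{2u_f-6\zeta}-(P+P_n)\norm{u_f}^2 .
\]
By Jensen's inequality, replacing $P$ with the empirical law of an independent sample can
only increase $\E\Phi$. Swap the $i$th observations of the two samples according to
independent uniform signs $\sigma_i$, and split the supremum between the samples. With the
subscript $i$ denoting the $i$th observation, this gives
\begin{equation}\label{eq:sym}
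\E\Phi\le\frac2n\,\E\sup_{f\in\cF}\sum_{i=1}^n
\Bigl[\sigma_i\ip{u_{f,i}}{2u_{f,i}-6\zeta_i}-\norm{u_{f,i}}^2\Bigr].
\end{equation}
From here on, the sample is fixed.

\emph{Step 2: Reduction to scalars.} For $x\in\cH$, let $G(x)=\sum_jG_j\ip x{e_j}$, where
$(e_j)$ is an orthonormal basis and the $G_j$ are independent standard Gaussians. Then
$\E_G[G(x)G(x')]=\ip x{x'}$. Let $T=\lceil2\sqrt{\log n}\rceil$, and let $Q$ round a real
number to a nearest point of $n^{-1}\mathbb Z\cap[-T,T]$. For $\norm x\le1$, the Gaussian
tail bound gives $\E_G(|G(x)|-T)_+^2\le4e^{-T^2/2}\le4/n^2$. Thus $QG(x)$ is within $3/n$
of $G(x)$ in $L^2$, and
\[
\bigl|\ip x{x'}-\E_G[QG(x)\,QG(x')]\bigr|\le15/n\qquad(\norm x,\norm{x'}\le1).
\]
Put $\alpha_{f,i}=QG(u_{f,i})$ and $\beta_i=QG(\zeta_i)$. Apply the last inequality for
each fixed $f$, and then use $\sup_f\E_G\le\E_G\sup_f$. The supremum in \eqref{eq:sym} is
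at most
\begin{equation}\label{eq:scalar}
135+\E_G\max_{\alpha\in\mathcal A}S_\alpha,\qquad
S_\alpha=\sum_{i=1}^n\bigl[\sigma_i\alpha_i(2\alpha_i-6\beta_i)-\alpha_i^2\bigr],
\end{equation}
where the finite set $\mathcal A=\{(\alpha_{f,i})_{i\le n}:f\in\cF\}$ depends on $G$ but
not on the signs.

\emph{Step 3: Counting.} Almost surely, $G(f(V_i))=G(c_0)+\sum_kz_k(V_i)G(c_k)$ for all
$f\in\cF$ and all $i$. So $G(u_{f,i})$ is the value at $V_i$ of a \emph{scalar} network
with at most $W$ parameters, minus a shift that does not depend on $f$.

Partition the parameters of this scalar network one layer at a time. Once the signs of all
earlier preactivations at $V_1,\dots,V_n$ are fixed, the at most $nW$ preactivations of
the next hidden layer are polynomials of degree at most $L$ in the parameters. Once all
hidden signs are fixed, $\alpha$ is determined by comparing the $n$ shifted outputs with
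the $2nT$ jumps of $Q$, that is, by the signs of $2n^2T$ more such polynomials. Applying
Warren's bound $L$ times gives
\[
\log|\mathcal A|\le WL\log\bigl(8eL\max\{nW,2n^2T\}\bigr)\lesssim W\log n .
\]

\emph{Step 4: The finite maximum.} Let $t=1/(32T^2)$. From $|2\alpha_i-6\beta_i|\le8T$ and
$\cosh x\le e^{x^2/2}$ we get $\E_\sigma e^{tS_\alpha}\le1$. By Jensen's inequality,
\[
\E_\sigma\max_{\alpha\in\mathcal A}S_\alpha
\le t^{-1}\log\sum_{\alpha\in\mathcal A}\E_\sigma e^{tS_\alpha}
\le32T^2\log|\mathcal A|\lesssim W\log^2n .
\]
Substitute this into \eqref{eq:scalar} and \eqref{eq:sym}.
\end{proof}

\section{Proof of the Upper Bounds for the Neural Estimators (Theorem~\ref{thm:nn})}

\subsection{Notations and Setup}
For the Neural-Kernel estimator, use the given points $\widetilde y_j$. For the Deep
Feature estimator, cut a cube containing $\cY$ into $\lfloor M^{1/d_y}\rfloor^{d_y}$ equal
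cubes, and choose a point of $\cY$ in each cube that meets $\cY$. In both cases
$h\lesssim M^{-1/d_y}$. Let $\Pi$ be the orthogonal projection onto
$\cH_M=\operatorname{span}\{\phi(\widetilde y_j)\}$, a space of dimension at most $M$.

\subsection{Preliminary Lemmas}

\begin{lemma}[Projection Error]\label{lem:proj}
Under the assumptions of Theorem~\ref{thm:nn}, $\norm{\mu-\Pi\mu}_P^2\lesssim\gamma$.
\end{lemma}
\begin{proof}
Let $e\perp\cH_M$, so that $e$ vanishes on the grid, and identify $e$ with its smallest
extension to $\R^{d_y}$. We first show that
\begin{equation}\label{eq:zeros}
\norm e_{L^2(\cY)}^2\lesssim\gamma\norm e^2 .
\end{equation}
For $\rho<\delta$, the closed cone $\cone\subset\cY$ of radius $\rho$ at $y\in\cY$
contains a closed ball $\mathcal B$ of radius $\kappa\rho$, where $\kappa>0$ depends only
on the aperture. Take $\rho=4m^2h/\kappa$ and $t=1/(4m^2)$. Let $p$ have degree less than
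$m$, and let $x$ maximize $|p|$ on $\cone$. The ball $(1-t)x+t\mathcal B\subset\cone$ has
radius $h$, so it contains a grid point $\widetilde y=x+t(x'-x)$ with $x'\in\mathcal B$.
Markov's inequality on the segment $[x,x']$ gives
$|p(\widetilde y)|\ge|p(x)|/2\ge|p(y)|/2$. Therefore
$|e(y)|\le|e(y)-p(y)|+2|p(\widetilde y)-e(\widetilde y)|$, and
\[
|e(y)|\le3\osc^m_\rho e(y)\qquad\text{whenever }\rho=4m^2h/\kappa<\delta .
\]
In case (S), take $m=\lceil\tau\rceil$. Lemma~\ref{lem:osc} gives \eqref{eq:zeros}, since
$\rho^{2\tau}\lesssim M^{-a}$ and $\norm e_{H^\tau}\lesssim\norm e$.

In case (G), let $\varsigma$ be the bandwidth. Differentiating the reproducing formula
bounds the square of each $m$th directional derivative of $e$ by
$B_k(2m-1)!!\,\varsigma^{-2m}\norm e^2$. Since $(2m-1)!!\le2^mm!$, Taylor's theorem gives
$(\osc^m_\rho e)^2\le B_k(2\rho^2/\varsigma^2)^m\norm e^2/m!$. Take
$m=\lfloor ch^{-1/2}\rfloor$, with $c$ so small that $\rho<\min\{\delta,\varsigma/2\}$.
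Then $m\gtrsim\log n$, so $m!\ge n$ for large $n$, and \eqref{eq:zeros} follows.

Now let $e=\mu(v)-\Pi\mu(v)$. By \eqref{eq:zeros},
\[
\norm e^2=\ip e{\mu(v)}=\int_\cY e(y)\fp(y|v)\,dy
\lesssim\sqrt\gamma\,\norm e\,\norm{\fp(\cdot|v)}_{L^2(\cY)} .
\]
Thus $\norm e^2\lesssim\gamma\norm{\fp(\cdot|v)}_{L^2(\cY)}^2$. Integrate against $p_V$
and use Assumption~\ref{ass:smooth}.
\end{proof}

\begin{lemma}[Approximation by a Lookup Table]\label{lem:net}
There are $L_0$ and $C_0$, depending only on $r$ and $d$, such that the following holds.
For every $u\in H^r(\R^d;\R^M)$ and every integer $w\ge\max\{M,2\}$, some ReLU network $g$
of depth at most $L_0$ and hidden widths at most $C_0w$ satisfies
\[
\norm{g-u}_{L^2(\cV)}^2\le c\Bigl(\frac M{w^2}\Bigr)^{b}\norm u_{H^r}^2,\qquad
\sup_\cV|g|\le\sup_\cV|u|+c\Bigl(\frac M{w^2}\Bigr)^{(b-1)/2}\norm u_{H^r},
\]
where $c$ depends only on $r$ and $\cV$.
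\end{lemma}
\begin{proof}
After rescaling, we may assume that $\cV\subset[0,1)^d$ and $\norm u_{H^r}=1$.

\emph{Step 1: A piecewise polynomial.} Let $K=\lfloor(w^2/M)^{1/d}\rfloor$ and
$\rho=2\sqrt d/K$. Cut $[0,1)^d$ into $K^d$ equal cubes, so that $v$ lies in the cube
numbered $J(v)=\sum_iK^{i-1}\lfloor Kv_i\rfloor$. Let $p_j$ be a best uniform approximation
to $u$, of degree less than $r$, on the ball of radius $\rho$ about the center of cube $j$.
Let $\bar v$ keep the first $8r$ base-$w$ digits of each coordinate of $v$, and put
$F(v)=p_{J(v)}(\bar v)$. Both $v$ and $\bar v$ lie in the ball of cube $J(v)$, and
$|u(\bar v)-u(v)|\lesssim w^{-2r}\le K^{-r}$ by H\"older continuity. Hence
$|F(v)-u(v)|\lesssim\osc^r_{2\rho}u(v)+K^{-r}$, and Lemma~\ref{lem:osc} gives
\[
\norm{F-u}_{L^2(\cV)}^2\lesssim K^{-2r},\qquad \sup_\cV|F-u|\lesssim K^{d/2-r}.
\]
So $F$ satisfies both bounds of the lemma.

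\emph{Step 2: Computing $F$.} We use $O(1)$ ReLU layers of width $O(w)$ and, for now,
$O(1)$ calls to the floor function on $[0,w)$. Values pass through a layer by
$x=x_+-(-x)_+$. For integers $k,k'$ we have $\1\{k=k'\}=(1-|k-k'|)_+$. For $|x|\le R$ and
$\chi\in[0,1]$, the gate
\[
x\odot\chi=(x-R+R\chi)_+-(-x-R+R\chi)_+
\]
satisfies $|x\odot\chi|\le|x|$, and it equals $x\chi$ when $\chi\in\{0,1\}$. All
quantities below are bounded, so for large $R$ a multiplication by an indicator costs
$O(1)$ units.

Iterating $t\mapsto wt-\lfloor wt\rfloor$ extracts base-$w$ digits. This yields the digits
of $\bar v$. The first two digits of $Kv_i/w^2$ yield $\lfloor Kv_i\rfloor$, and hence $J$.
Multiplication by a digit $k$ is $xk=\sum_{k'<w}k'x\1\{k=k'\}$, so we can compute the
vector $\mathbf m$ of the $O(1)$ monomials in $\bar v$ of degree less than $r$. Write
$p_j(\bar v)=\mathbf A_j\mathbf m$, with $\mathbf A_j=0$ for $j\ge K^d$. Compute
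$l=\lfloor(J+\frac12)/w\rfloor<w/M$ and $k=J-wl$. Then
\[
F(v)=\sum_{0\le l'<w/M}\1\{l=l'\}\sum_{0\le k'<w}\mathbf A_{wl'+k'}\bigl(\1\{k=k'\}\,\mathbf m\bigr).
\]
The inner products with indicators need $O(w)$ gates. The outer ones need
$M\lceil w/M\rceil\le2w$ gates. Everything else is affine.

\emph{Step 3: Removing the floors.} For small $\eta>0$, replace each floor by a continuous
piecewise linear function with $O(w)$ pieces that agrees with it at the points of $[0,w)$
at distance at least $\eta$ from $I=\{0,\dots,w\}$. Such a function needs one layer of
$O(w)$ units, so we obtain a ReLU network $F_\eta$. Define
\[
\chi_\eta=\Bigl(1-\sum_t\bigl(2-\operatorname{dist}(t,I)/\eta\bigr)_+\Bigr)_+,
\qquad g_\eta=F_\eta\odot\chi_\eta .
\]
Here $t$ runs over the $O(1)$ inputs to the replaced floors, and the gate acts
coordinatewise with $R\ge\sup_\cV|F_\eta|$. The network $g_\eta$ still has depth $O(1)$ and
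width $O(w)$.

If $\chi_\eta(v)>0$, every $t$ is farther than $\eta$ from $I$, and $F_\eta(v)=F(v)$ by
induction over the calls. Otherwise $g_\eta(v)=0$. Hence $|g_\eta|\le|F|$ everywhere on
$\cV$. For almost every $v$, no floor in Step~2 receives an integer, so $g_\eta(v)=F(v)$
for all small $\eta$. By dominated convergence, $g=g_\eta$ satisfies both bounds when
$\eta$ is small enough.
\end{proof}

\subsection{Proof of the Bound}

Let $D$ be the smallest hidden width. Since $W\lesssim D^2+MD$ and $M=o(\sqrt W)$, the
integer $w=\lfloor D/C_0\rfloor$ satisfies $w\gtrsim\sqrt W$ and, for large $n$, $w\ge M$.
Apply Lemma~\ref{lem:net} to the coordinates of $\Pi\mu$ in an orthonormal basis of
$\cH_M$. Pad the resulting network to the prescribed architecture with zero weights and
with layers that pass the input on. By \eqref{eq:mu} and Lemma~\ref{lem:proj}, we obtain an
$\cH$-valued network $g$, with all output coefficients $c_k$ in $\cH_M$, such that
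\begin{equation}\label{eq:comp}
\norm{g-\mu}_P^2\lesssim\gamma+(M/W)^b,\qquad \sup_\cV\norm g\le\sqrt{B_k}+o(1).
\end{equation}
Whenever Lemma~\ref{lem:oracle} applies with this $g$, it gives, together with
Theorem~\ref{thm:meta},
\begin{equation}\label{eq:final}
\E\norm{\widehat f-\mu}_P^2\lesssim\gamma+(M/W)^b+\Lambda+B^2\,\frac{W\log^2n}n+\cR .
\end{equation}

\paragraph{The Neural-Kernel Estimator.}
Expand each $c_k$ in the vectors $\phi(\widetilde y_j)$. By \eqref{eq:comp} and
$B_\cF>\sqrt{B_k}$, the network $g$ is feasible for large $n$. So \eqref{eq:final} holds
with $\Lambda=0$ and $B=\max\{B_\cF,B_\xi\}$.

\paragraph{The Deep Feature Estimator.}
Let $\psi$ be the coordinate vector of $g$, multiplied by $B_\cF/\sqrt{2B_k}$ and padded
with zeros to length $M$. By \eqref{eq:comp}, $\psi$ is feasible for large $n$, and
$g=C\psi$ with $\norm C_{\rm HS}^2\le2B_kM/B_\cF^2$. Comparing the minimizer with this pair
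allows $\Lambda=\lambda\norm C_{\rm HS}^2\lesssim\lambda M$. Comparing it with $C=0$ gives
$\lambda\norm{\widehat C}_{\rm HS}^2\le B_\xi^2$, which allows
$B=B_\xi\max\{1,B_\cF/\sqrt\lambda\}\lesssim\lambda^{-1/2}$. Substitute these values into
\eqref{eq:final}.\hfill$\blacksquare$

\end{document}
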